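\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Exact Limits of Variable Selection via the Arbitrary Rectangle-range Generalized Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The arbitrary rectangle-range generalized elastic net (ARGEN) of Ding, Peng, Song and Chen is called variable selection consistent if some tuning identifies the zeros, the signs and the active bounds of the coefficients. Those authors proposed a sufficient condition of irrepresentable type. We obtain a necessary and sufficient one by finding the best selection probability over all tunings exactly, for every sample size and every design matrix. The result is complete for rectangles containing the origin, and it covers any other rectangle as soon as one nonzero bound is active. Coefficients on an outer bound give rise to a new threshold, whose sharp constant we find under weak correlation. We also determine the optimum over tunings that depend on the response. Under a restricted eigenvalue condition and a signal gap, a rule based on $O(\log p)$ convex programs comes arbitrarily close to this second optimum without knowing the coefficients.
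\end{abstract}

\textbf{MSC2020 subject classifications:} Primary 62J07; secondary 62F12, 62F30.

\section{Introduction}

The lasso \cite{tib} and the elastic net \cite{zouhas} estimate and select in a single convex program. Whether they select correctly is governed by irrepresentable conditions, as shown by Zhao and Yu \cite{zhao} and Wainwright \cite{wain} for the lasso. For the elastic net in fixed dimension, Yuan and Lin \cite{yuan} characterized when its two parameters can be tuned consistently. Sufficient conditions in growing dimension are due to Jia and Yu \cite{jia} and, under nonnegativity, to Wu and Yang \cite{wu}. More general quadratic penalties are treated in \cite{slawski,zhu}.

Ding et al.\ \cite{ding} combined free $l_1$ weights, a free quadratic penalty and a rectangle constraint into the ARGEN. Their main result, Theorem 2.3 of \cite{ding}, asserts that a consistent tuning exists under the \emph{arbitrary rectangle-range elastic irrepresentable condition} (AREIC) and six further conditions. These hypotheses involve the tuning itself, and they do not tell which regression problems the ARGEN can solve.

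The closest general theory is that of Graczyk et al.\ \cite{gra}. For a given polyhedral penalty, they characterize the patterns recovered with positive probability, and they show that noiseless recovery is necessary for a probability above $1/2$. Precise asymptotics for box-constrained estimators \cite{alr,hu} concern i.i.d.\ Gaussian designs and estimates that are afterwards thresholded or rounded. To our knowledge, the best selection probability within the ARGEN family has not been determined. Our contributions are as follows.
\begin{enumerate}
\item We find this probability with no assumption on the design, and deduce a necessary and sufficient condition for consistency in which no tuning parameter appears (Theorem \ref{main}). In one configuration, possible only if the rectangle excludes the origin, we obtain two-sided bounds instead.
\item We turn the condition into an explicit threshold (Corollary \ref{cor}). It limits every tuning that is independent of the noise, including those learned from a separate sample.
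\item We find the optimum over tunings that depend on the response. We also give data-driven rules that reach this optimum and the threshold above, with no irrepresentable condition (Theorem \ref{data}).
\end{enumerate}

We write $'$ for transposition, $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones and $\Phi$ for the standard normal distribution function. Absolute values of vectors, and inequalities between them, are coordinatewise. The columns of $X$ are $X_i$, and an index set as a subscript selects a subvector or submatrix. The model is
\[
Y=\mu+\epsilon,\qquad \mu=X\beta^*,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \sigma>0.
\]
Here $X\in\R^{n\times p}$ is deterministic and $\beta^*\in\I=\prod_i[s_i,t_i]\subset\R^p$, with $-\infty\le s_i<t_i\le\infty$. Everything may vary with $n$.

Section \ref{s2} contains the main theorem. Section \ref{s3} treats tunings computed from data, Section \ref{s4} gives examples, and Section \ref{s5} concludes. All proofs are in the Appendix.

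\section{The ARGEN}\label{s2}
\subsection{Definition}
The ARGEN penalty is $\lambda^{(1)}\mathrm w'|\beta|+\lambda^{(2)}\beta'\Sigma\beta$. Put $d=\lambda^{(1)}\mathrm w/2$ and $Q=\lambda^{(2)}\Sigma$. A \emph{tuning} is then any pair $\tau=(d,Q)$ with $d\ge0$ and $Q$ positive semi-definite. At the response $y$, the estimator minimizes
\[
f_y(\beta)=\tfrac12\|y-X\beta\|^2+d'|\beta|+\tfrac12\beta'Q\beta,\qquad\beta\in\I.
\]
The \emph{knots} of coordinate $i$ are the finite points among $0,s_i,t_i$ that lie in $[s_i,t_i]$. The knots and the open intervals they delimit are the (at most seven) groups of \cite{ding}. The \emph{cell} of $\beta\in\I$ is the product of the groups containing its coordinates. Let $F$ be the cell of $\beta^*$, and put
\[
E(\tau)=\{y:\ f_y\text{ has a unique minimizer on }\I\text{, and it lies in }F\},\qquad
P^*=\sup_\tau\PP\big(Y\in E(\tau)\big).
\]

\subsection{Variable Selection Consistency}
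\begin{definition}
The ARGEN is \emph{variable selection consistent} if $P^*\to1$ as $n\to\infty$.
\end{definition}
This is Definition 2.1 of \cite{ding}, with a non-unique minimizer counted as a failure. Indeed, that definition asks for tunings under which each nonempty group of indices is identified with probability tending to one, and these groups partition $\{1,\dots,p\}$. By conditioning, $P^*$ also bounds the success probability of any random tuning independent of $\epsilon$.

Split the indices into four sets:
\begin{align*}
Z&=\{i:\beta_i^*=0\},& A&=\{i:\beta_i^*\ne0,\ s_i<\beta_i^*<t_i\},\\
B&=\{i:\beta_i^*=t_i>0\text{ or }\beta_i^*=s_i<0\},& D&=\{i:\beta_i^*=s_i>0\text{ or }\beta_i^*=t_i<0\}.
\end{align*}
We call the coordinates in $A$, $B$ and $D$ \emph{free}, \emph{outer} and \emph{inner}, and write $k=\#A$ and $h=\#B$. Let $\Pi$ be the orthogonal projection onto the column space of $X_A$, with $\Pi=0$ if $A=\emptyset$. When $B\ne\emptyset$, define the Gaussian vector
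\[
\zeta=\big(\beta_i^*X_i'(I_n-\Pi)\epsilon\big)_{i\in B}.
\]
For $b\in\R^p$ and $u\ge0$, put $r(b)=\ip{Xb}{\mu-Xb}$ and
\[
R(u)=\sup_{b\in F}\big\{r(b)-u\sigma\|\Pi Xb\|\big\},\qquad
\Gamma(u)=\inf\big\{\one'm:\ m\in\R^B,\ \PP(\zeta+m\ge0)\ge\Phi(u)\big\}.
\]
\begin{definition}
The \emph{shrinkage budget condition} (SBC) holds if, for each fixed $u\ge0$, we have $R(u)>\Gamma(u)$ for all large $n$.
\end{definition}
The meaning is as follows. An estimate stays on an outer bound only if a Lagrange multiplier holds it there. Shrinking the free coefficients creates such multipliers, but their weighted total is limited by $R$. The quantity $\Gamma$ is the total needed to withstand the noise $\zeta$, which no tuning can remove. Unlike the conditions of \cite{zhao,yuan,jia,wu,ding}, the SBC involves neither a tuning nor the columns $X_Z$, and it requires no matrix to be invertible.

The main result is proved in Appendix \ref{A}.

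\begin{theorem}\label{main}
The following hold for all $n$, $p$, $X$, $\I$, $\beta^*$ and $\sigma$.
\begin{description}
\item[(i)] If $\beta^*=0$ or $D\ne\emptyset$, then $P^*=1$.
\item[(ii)] If $D=\emptyset$ and $B\ne\emptyset$, then
\begin{equation}\label{exact}
P^*=\sup\PP\big(\zeta+m+\alpha\ip{\Pi Xb}{Y-Xb}>0\big),
\end{equation}
the supremum being over $b\in F$ and $m,\alpha\in\R^B$ with $\one'm=0$ and $\one'\alpha=1$. For every $u\ge0$,
\begin{equation}\label{two}
R(u)>\Gamma(u)\ \Rightarrow\ P^*\ge\Phi(u)^2,\qquad
R(u)\le\Gamma(u)\ \Rightarrow\ P^*\le1-\Phi(-u)^2.
\end{equation}
Hence the ARGEN is variable selection consistent if and only if the SBC holds.
\item[(iii)] If $\beta^*\ne0$ and $B=D=\emptyset$, then $P^*\le\Phi(\|\mu\|/\sigma)$, with equality if $0\in\I$ and $\mu\ne0$. Also $P^*\ge2\Phi(\eta\|\mu\|/\sigma)-1$ whenever $0<\eta\le1$ and $(1\pm\eta)\beta^*\in\I$. Hence, if $0\in\I$ or such an $\eta$ can be fixed, consistency is equivalent to $\|\mu\|/\sigma\to\infty$.
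\end{description}
\end{theorem}

A general sequence of problems splits into subsequences of these three types. Since the criteria are necessary, every valid sufficient condition implies them. With a single outer coordinate and $XF\ne\{0\}$, formula \eqref{exact} reduces to $P^*=\Phi\big(\sup r(b)/(\sigma\|Xb\|)\big)$, the supremum being over $b\in F$ with $Xb\ne0$.

The tunings that approach \eqref{exact} are explicit. Given $(b,m,\alpha)$, let $X_A^+$ be the Moore--Penrose inverse and put $c_i=\alpha_ib_A+X_A^+(\alpha_iX_B\beta_B^*-\beta_i^*X_i)$ for $i\in B$. For large $M$, take
\begin{equation}\label{tune}
d_i=M\,1_{\{i\in Z\}},\qquad
\beta'Q\beta=M\Big\|\beta_A-\sum_{i\in B}c_i\frac{\beta_i}{\beta_i^*}\Big\|^2
+\frac Mh\Big(\sum_{i\in B}\Big(\frac1M-m_i\Big)\frac{\beta_i}{\beta_i^*}\Big)^2 .
\end{equation}
These tunings depend on the cell $F$, as the definition in \cite{ding} allows. Zeros are then easy to enforce by large weights, in the spirit of the adaptive lasso \cite{zou}, and the difficulty lies in the outer coordinates. Section \ref{s3} removes the need to know $F$.

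\subsection{An Explicit Threshold}
In case (ii), let $\omega_i=\sigma|\beta_i^*|\,\|(I_n-\Pi)X_i\|$ be the standard deviation of $\zeta_i$, and let $\omega=\sum_{i\in B}\omega_i$. Put $\ell_i=\sqrt{2\log(\omega/\omega_i)}$, with $\ell_i=0$ if $\omega_i=0$, and
\[
\Lambda=\sum_{i\in B}\omega_i\ell_i,\qquad R_0=R(0)=\tfrac14\|\mu\|^2-\dist(\mu/2,XF)^2 .
\]
Let $\kappa$ be the largest eigenvalue of the correlation matrix of the nondegenerate $\zeta_i$, with $\kappa=1$ if there are none.

\begin{corollary}\label{cor}
In case (ii), for every $u\ge0$,
\begin{equation}\label{gamma}
\max\Big\{u\omega,\ \Lambda-\omega\big(1+\sqrt{2\log(4\kappa)}\big)\Big\}\le\Gamma(u)\le\Lambda+u\omega .
\end{equation}
The ARGEN is variable selection consistent if $(R_0-\Lambda)/(\omega+\sigma\|\mu\|)\to\infty$. It is not if $\Lambda>0$, $\omega\sqrt{\log(4\kappa)}=o(\Lambda)$ and $\liminf R_0/\Lambda<1$.
\end{corollary}
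So when $\omega\sqrt{\log(4\kappa)}+\sigma\|\mu\|=o(\Lambda)$, the transition occurs exactly at $R_0/\Lambda=1$.

\subsection{A Prescribed Tuning}
For completeness we record what the optimality conditions give for a tuning fixed in advance. Put $H=X'X+Q$ and suppose $H_{AA}$ is positive definite. Let $b(y)$ agree with $\beta^*$ off $A$ and solve $(X'y-Hb(y))_i=d_i\sign\beta_i^*$ for $i\in A$.
\begin{itemize}
\item For $i\in A$, let $U_i(y)=b_i(y)$, and let $J_i$ be the group containing $\beta_i^*$.
\item For $i\notin A$, let $U_i(y)=(X'y-Hb(y))_i$. Let $J_i$ be the interior of the subdifferential at $\beta_i^*$ of the function equal to $d_i|x|$ on $[s_i,t_i]$ and to $+\infty$ elsewhere.
\end{itemize}

\begin{proposition}\label{fixed}
Suppose the Gaussian variables $U_i(Y)$ are nondegenerate, and let $\kappa_\tau$ be the largest eigenvalue of their correlation matrix. With $L=\sum_i\PP(U_i(Y)\notin J_i)$,
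\[
L/(L+\kappa_\tau)\le\PP\big(Y\notin E(\tau)\big)\le L .
\]
\end{proposition}
Thus $L\to0$ suffices for consistency of the given tuning, and it is necessary when $\kappa_\tau$ is bounded. The upper bound is the usual witness argument \cite{zhao,wain}. Appendix \ref{B} proves the last two statements.

\section{Choosing the Hyper-parameters from the Data}\label{s3}
We now let the tuning depend on $Y$. Put $P^{**}=1$ if $\beta^*=0$ or $D\ne\emptyset$, and otherwise
\[
P^{**}=\PP\big(\ip{Xb}{Y-Xb}>0\text{ for some }b\in F\big)=\PP\big(\dist(Y/2,XF)<\|Y\|/2\big).
\]
The rule below uses $X$, $Y$, $\I$, $\sigma$, a gap $a>0$ and a level $\delta\in(0,1)$. Let $\lambda=2\sigma\sqrt{2\log(p/\delta)/n}$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $N=\{1,\dots,p\}$, and let $z_i$ be the point of $[s_i,t_i]$ nearest to $0$.
\item Repeat the following $\lfloor\log_2p\rfloor+2$ times. Let $\tilde\beta$ minimize
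\[
\frac1{2n}\|Y-X\beta\|^2+\lambda\sum_{i\in N}|\beta_i-z_i|
\]
over $\I$. Then let $z_i$ be a knot nearest to $\tilde\beta_i$, and set $N=\{i:|\tilde\beta_i-z_i|<a/2\}$.
\item If $\tilde\beta=0$, return $(|X'Y|,I_p)$. If $\tilde\beta$ has an inner coordinate $j$, set $b=\tilde\beta$ and $g=X'(Y-Xb)+Mb_je_j$, where $e_j$ is the $j$th unit vector and $M\ge0$ makes $b'g>0$. Otherwise find $b$ in the cell of $\tilde\beta$ with $\ip{Xb}{Y-Xb}>0$ and set $g=X'(Y-Xb)$; if there is no such $b$, return $(0,I_p)$.
\item Return $d=0$ and $Q=I_p-bb'/\|b\|^2+gg'/(b'g)$.
\end{enumerate}

The search in Step 3 is one convex program: maximize over the closed cell, then move slightly towards $\tilde\beta$. Step 2 does the selection. It adapts multi-stage convex relaxation \cite{zhang,fan} to several knots; for the support alone, guarantees under restricted eigenvalues are known \cite{fan,feng}. Steps 3 and 4 turn the selected cell into an ARGEN tuning, and the matrix in Step 4 is the BFGS secant update \cite{noc}.

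Let $\beta^*$ have at most $q$ nonzero entries, where $q\ge1$. We use three conditions, the second being the restricted eigenvalue condition of \cite{bickel}.
\begin{description}
\item[(C1)] $\|X_i\|^2\le n$ for all $i$.
\item[(C2)] For some $\phi>0$, $\|Xx\|^2\ge n\phi\|x_J\|^2$ whenever $\#J\le2q$ and $\|x_{J^c}\|_1\le3\|x_J\|_1$.
\item[(C3)] Each $\beta_i^*$ is at distance at least $a$ from every knot of coordinate $i$ other than itself, and $a\ge80\lambda/\phi$.
\end{description}

\begin{theorem}\label{data}
\begin{description}
\item[(i)] For every problem, the maximum of $\PP(Y\in E(\tau(Y)))$ over all measurable rules $\tau(\cdot)$ is $P^{**}$.
\item[(ii)] Under (C1)--(C3), Algorithm 1 has success probability at least $P^{**}-\delta$.
\item[(iii)] Suppose that $D=\emptyset$, $B\ne\emptyset$, (C1)--(C3) hold with $\delta\to0$, and
\begin{equation}\label{rep}
\frac{R_0-\Lambda}{\omega+\sigma\|\mu\|+\sigma^2(k+1)}\to\infty .
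\end{equation}
Then a cell and a triple $(b,m,\alpha)$ can be computed from an independent copy of $Y$, without knowledge of $\beta^*$, so that the tuning \eqref{tune} succeeds with probability tending to one whenever $M=M_n$ grows fast enough.
\end{description}
\end{theorem}
The proof is in Appendix \ref{C}. Part (iii) shows that the threshold of Corollary \ref{cor} can be reached without an oracle. Parts (i) and (ii) give the further gain from reusing the sample.

\section{Examples}\label{s4}
\subsection{Orthogonal Design}
Let $X'X=nI_p$ and $\I=[0,1]^p$, with $\sigma$ fixed. Let $h\to\infty$ coefficients equal $1$, let $k\ge1$ equal $1/2$, and let the rest vanish. If $Q$ is diagonal, the problem separates and each outer coordinate is found with probability at most $1/2$. The success probability is then at most $2^{-h}$. This covers every weighted lasso and elastic net on $\I$.

A full matrix $Q$ does much better. Here $R_0=nk/16$, $\omega=\sigma h\sqrt n$, $\Lambda=\omega\sqrt{2\log h}$, $\kappa=1$ and $\sigma\|\mu\|\le\omega+\sigma\sqrt{nk}$. Put
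\[
k_0=16\,\sigma h\sqrt{2\log h/n}.
\]
By Corollary \ref{cor}, the ARGEN is consistent if $\liminf k/k_0>1$, and it is not if $\liminf k/k_0<1$. Conditions (C1)--(C3) hold for large $n$ with $\phi=1$, $a=1/2$ and $\delta=1/n$. So a tuning learned from an independent copy reaches the same threshold.

Taking $b_A=\one/4$ gives $P^{**}\ge\Phi\big(k\sqrt n/(16\sigma\sqrt{h+k/16})\big)$. Algorithm 1 is therefore consistent once $k\gg\sqrt{h/n}$, a level smaller than $k_0$ by a factor of order $\sqrt{h\log h}$.

\subsection{Binary Coefficients}
Let $\I=[0,1]^p$ and $0\ne\beta^*\in\{0,1\}^p$. Then $F=\{\beta^*\}$, so $P^*\le P^{**}=\PP(\ip\mu\epsilon>0)\le1/2$ for every design and noise level. No tuning can replace the rounding step used in \cite{hu}.

\subsection{The Conditions of Ding et al.}
The hypotheses of \cite[Theorem 2.3]{ding}, as printed in the arXiv version, need a correction. The proof evaluates the variance of the free coordinates with $n^2$ in the denominator in place of $n$.

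To see that this matters, take $\sigma=1$, $X'X=n^{-1/2}I_6$, $\I=[-2,2]^6$ and $\beta^*=(1,1,-1,-1,0,0)'$. Let $\lambda^{(1)}=n$, $\lambda^{(2)}=0$, $\Sigma=I_6$ and $\mathrm w=(0,0,0,0,1,1)'$. The AREIC and conditions (2.5)--(2.8) of \cite{ding} hold, and the expressions in its (2.9)--(2.10) are $O(n^{-1/4})$. Yet Theorem \ref{main}(iii) gives $P^*=\Phi(2n^{-1/4})\to1/2$. The condition $L\to0$ of Proposition \ref{fixed} is a valid replacement. None of our proofs relies on \cite{ding}.

\section{Conclusion and Future Perspectives}\label{s5}
When the rectangle contains the origin, we have determined exactly which problems admit a consistent ARGEN tuning. Without outer coordinates a nonzero signal need only be detectable. With them, the shrinkage budget must exceed the cost of the noise.

One configuration remains incomplete: $0\notin\I$ with no nonzero bound active. There Theorem \ref{main}(iii) gives only bounds on $P^*$, and they need not decide consistency if $\beta^*$ approaches a bound. It would also be useful to find optimal tunings of moderate size, since the matrices in \eqref{tune} become ill-conditioned as $M$ grows.

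\appendix
\section{Proof of Theorem \ref{main}}\label{A}
Reflecting coordinates preserves the family of tunings and all quantities in the theorem, so we assume $\beta^*\ge0$. Then $J_i=(d_i,\infty)$ on $B$, $J_i=(-\infty,d_i)$ on $D$, and $J_i\supset(-d_i,d_i)$ on $Z$. Conditions on $H_{AA}$ are void when $A=\emptyset$. Convexity of selection events, as in (a) below, is familiar for the lasso and polyhedral penalties \cite{lee,gra}.

\begin{lemma}\label{kkt}
Fix a tuning and write $E=E(\tau)$.
\begin{description}
\item[(a)] $E$ is convex.
\item[(b)] If $E\ne\emptyset$, then $H_{AA}$ is positive definite.
\item[(c)] Let $H_{AA}$ be positive definite. If $U_i(y)\in J_i$ for all $i$, then $y\in E$. Conversely, if $y\in E$, the minimizer is $b(y)$, and for $i\notin A$ the value $U_i(y)$ lies in the subdifferential defining $J_i$.
\item[(d)] Let $D=\emptyset$ and $\beta^*\ne0$. If $y\in E$ has minimizer $b$, then $Xb\ne0$ and $\ip{Xb}{y-Xb}\ge0$.
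\end{description}
\end{lemma}
\begin{proof}
The cone $\mathcal C$ of feasible directions is the same at every $b\in F$. For $x\in\mathcal C$ and small $\theta>0$,
\[
f_y(b+\theta x)-f_y(b)=\theta G(x)+\tfrac12\theta^2x'Hx,\qquad
G(x)=d_{Z^c}'x_{Z^c}+d_Z'|x_Z|-\ip{X'y-Hb}{x}.
\]
By convexity of $f_y$, the point $b$ is the unique minimizer if and only if
\begin{equation}\label{uniq}
\text{for every nonzero }x\in\mathcal C:\qquad G(x)\ge0,\quad\text{and}\quad G(x)>0\text{ if }x'Hx=0 .
\end{equation}
Since $G(x)$ is affine in $(y,b)$ and $F$ is convex, (a) follows.

If $x\ne0$ is supported on $A$, then $\pm x\in\mathcal C$ and $G(-x)=-G(x)$. So \eqref{uniq} forces $G(x)=0$ and $x'Hx>0$. This gives (b), and also $b=b(y)$.

The function $G$ is a sum over coordinates, and $\mathcal C$ is a product. For $i\notin A$, the $i$th term is nonnegative on feasible $x_i$ exactly when $U_i(y)$ is in the subdifferential. It is positive on feasible $x_i\ne0$ when $U_i(y)\in J_i$. This gives (c).

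In (d), $-b$ is a nonzero element of $\mathcal C$, and
\[
0\le G(-b)=\ip{Xb}{y-Xb}-b'Qb-d'b .
\]
If $Xb=0$, then $G(-b)=0$ and $b'Hb=0$, contrary to \eqref{uniq}.
\end{proof}

For the lower bounds we construct tunings $\tau_M$ such that each $y$ in a given set belongs to $E(\tau_M)$ for all large $M$. By Fatou's lemma, $P^*$ is at least the probability of that set. For $b\in F$, let $b^M$ agree with $b$ off $A$ and satisfy
\[
b^M_A=b_A+(X_A'X_A+MI_k)^{-1}X_A'(y-Xb).
\]
Then $b^M\to b$, we have $b^M\in F$ for large $M$, and
\begin{equation}\label{bm}
X_A'(y-Xb^M)=M(b^M_A-b_A).
\end{equation}

\paragraph{Part (i).} If $\beta^*=0$, take $Q=0$ and $d=M\one$. If $j\in D$, let $d_i=M^2$ on $D\cup Z$ and $d_i=0$ elsewhere, and let
\[
\beta'Q\beta=M\sum_{i\in A}\big(\beta_i-\beta_i^*\beta_j/\beta_j^*\big)^2+M\sum_{i\in B}\big(\beta_i-2\beta_i^*\beta_j/\beta_j^*\big)^2 .
\]
By \eqref{bm} with $b=\beta^*$, we have $b(y)=b^M$. For fixed $y$, $U_i(y)=M\beta_i^*+O(1)$ on $B$ and $U_i(y)=O(M)$ on $D\cup Z$. In both cases Lemma \ref{kkt}(c) applies to every $y$ once $M$ is large.

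\paragraph{Lower bound in \eqref{exact}.} Fix $(b,m,\alpha)$, put $v=Xb$, and use the tuning \eqref{tune}. The definition of $c_i$ gives
\[
\sum_{i\in B}c_i=b_A,\qquad v_i:=\beta_i^*X_i+X_Ac_i=\beta_i^*(I_n-\Pi)X_i+\alpha_i\Pi v .
\]
Since $\one'm=0$, any $\beta$ with $\beta_B=\beta_B^*$ satisfies
\[
(Q\beta)_A=M(\beta_A-b_A),\qquad \beta_i^*(Q\beta)_i=-Mc_i'(\beta_A-b_A)+\tfrac1M-m_i\quad(i\in B).
\]
By \eqref{bm}, $b(y)=b^M$, and for $i\in B$,
\[
\beta_i^*U_i(y)=\ip{v_i}{y-Xb^M}+m_i-\tfrac1M\longrightarrow\ip{v_i}{y-v}+m_i .
\]
We have $(I_n-\Pi)(\mu-v)=0$, so at $y=Y$ this limit is $\zeta_i+m_i+\alpha_i\ip{\Pi v}{Y-v}$. On $Z$, the values $U_i(y)=X_i'(y-Xb^M)$ stay bounded. Hence, if all the limits are positive, Lemma \ref{kkt}(c) gives $y\in E(\tau_M)$ for large $M$.

\paragraph{Upper bound in \eqref{exact}.} Take any tuning with $E\ne\emptyset$. By Lemma \ref{kkt}(b), $b(y)$ is defined for all $y$, and it is an affine function of $\Pi y$. The affine functions
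\[
\nu_i(y)=\beta_i^*\big(U_i(y)-d_i\big),\qquad i\in B,
\]
are nonnegative on $E$ by Lemma \ref{kkt}(c).

We first bound their sum using one vector $v$ that does not depend on $y$. Let $\bar b$ minimize $b'Hb$ over the closure $\bar F$. The minimum is attained because $H^{1/2}\bar F$ is a polyhedron. Then $\bar b'Hb\ge\bar b'H\bar b$ for all $b\in F$. Put $v=X\bar b$. We have $\bar b_Z=0$ and $\bar b_B=\beta_B^*$, while $X'y-Hb(y)-d$ vanishes on $A$. Therefore, for $y\in E$,
\begin{equation}\label{budget}
0\le\one'\nu(y)=\bar b'\big(X'y-Hb(y)-d\big)\le\ip v{y-v}-\bar b'Q\bar b-d'\bar b\le\ip v{y-v}.
\end{equation}
Moreover $\one'\nu(y)=G(-\bar b)$, and $-\bar b$ is a nonzero element of $\mathcal C$. If $v=0$, then \eqref{budget} gives $G(-\bar b)=0$ and $\bar b'H\bar b=0$, contrary to \eqref{uniq}. So $v\ne0$.

Add $\ip v{y-v}-\one'\nu(y)$ to one coordinate of $\nu$, and call the result $\tilde\nu$. By \eqref{budget}, $\tilde\nu\ge0$ on $E$. Also $\one'\tilde\nu(y)=\ip v{y-v}$ for all $y$.

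Each function $\nu_i(y)-\beta_i^*X_i'(I_n-\Pi)y$ depends only on $\Pi y$. So does the added term, because $(I_n-\Pi)v=(I_n-\Pi)X_B\beta_B^*$. Consequently, for an affine map $\psi$,
\[
\tilde\nu(Y)=\zeta+\psi(\Pi Y),\qquad\one'\psi(\Pi Y)=\xi:=\ip{\Pi v}{Y-v}.
\]
Gaussian regression on $\xi$ gives $\psi(\Pi Y)=\alpha\xi+\hat m$, where $\alpha$ is deterministic, $\hat m$ is independent of $\xi$, $\one'\alpha=1$ and $\one'\hat m=0$. (If $\Pi v=0$, then $\xi=0$ and any $\alpha$ with sum one will do.) As $\zeta$ is independent of $\Pi Y$, the vector $\hat m$ is independent of $(\zeta,\xi)$. Conditioning on it yields
\[
\PP(Y\in E)\le\sup_{\one'm=0}\PP(\zeta+m+\alpha\xi\ge0).
\]

It remains to make the inequalities strict and to move $\bar b$ into $F$. Fix $m$ and let $W=\zeta+m+\alpha\xi$. The sum $\one'W=\ip v{Y-v}$ is nondegenerate, so some $W_j$ has a density. Add $\theta>0$ to every $m_i$ with $i\ne j$, and subtract $(h-1)\theta$ from $m_j$. Almost surely on $\{W\ge0\}$, the modified vector is strictly positive for small $\theta$. For fixed $\theta$, strict positivity persists when $\bar b$ is replaced by a close enough point of $F$. Two applications of Fatou's lemma bound $\PP(W\ge0)$ by the right side of \eqref{exact}.

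\paragraph{Proof of \eqref{two}.} For $b\in F$, the variable $\xi=\ip{\Pi Xb}{Y-Xb}$ has law $\mathcal N(r(b),\sigma^2\|\Pi Xb\|^2)$ and is independent of $\zeta$.

Suppose $R(u)>\Gamma(u)$. Choose $b\in F$ and $\tilde m$ with
\[
\PP(\zeta+\tilde m\ge0)\ge\Phi(u),\qquad r(b)-u\sigma\|\Pi Xb\|>\one'\tilde m .
\]
Then $\PP(\xi>\one'\tilde m)\ge\Phi(u)$. Take $\alpha=\one/h$ and $m=\tilde m-\alpha\one'\tilde m$. The vector in \eqref{exact} equals $\zeta+\tilde m+\alpha(\xi-\one'\tilde m)$, which is positive with probability at least $\Phi(u)^2$.

Suppose $R(u)\le\Gamma(u)$, and fix $(b,m,\alpha)$. Then $\PP(\xi\le\Gamma(u))\ge\Phi(-u)$. Condition on a value $\xi\le\Gamma(u)$, and note that $\tilde m=m+\alpha\xi$ has sum $\xi$. If $\PP(\zeta+\tilde m>0)>\Phi(u)$, lowering $\tilde m$ slightly would give $\Gamma(u)<\xi$. So the conditional failure probability is at least $\Phi(-u)$.

This proves \eqref{two}, and the equivalence with the SBC follows.

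\paragraph{Part (iii).} By Lemma \ref{kkt}(a) and (d), $E$ is convex and omits $0$. It therefore lies in a closed half-space bounded by a hyperplane through $0$. Hence $\PP(Y\in E)\le\Phi(\|\mu\|/\sigma)$.

For the lower bounds we may assume $\mu\ne0$. Fix $\gamma\ge1$, and let $P$ be the orthogonal projection of $\R^A$ onto the complement of $\beta_A^*$. Take $d_i=M1_{\{i\in Z\}}$ and
\[
Q_{AA}=(\gamma-1)X_A'X_A+MP,
\]
with all other entries of $Q$ zero. Then $H_{AA}=\gamma X_A'X_A+MP$ is positive definite. Block inversion gives $H_{AA}^{-1}\to\beta_A^*(\beta_A^*)'/(\gamma\|\mu\|^2)$. Thus
\[
b(y)\to\theta(y)\beta^*,\qquad\theta(y)=\ip\mu y/(\gamma\|\mu\|^2),
\]
and $U_Z(y)$ stays bounded. It follows that $P^*\ge\PP(\theta(Y)\beta^*\in F)$.

If $0\in\I$, this event contains $\{0<\theta(Y)\le1\}$, whose probability tends to $\Phi(\|\mu\|/\sigma)$ as $\gamma\to\infty$. If $(1\pm\eta)\beta^*\in\I$, take $\gamma=1$. The event then contains $\{|\theta(Y)-1|<\eta\}$, which has probability $2\Phi(\eta\|\mu\|/\sigma)-1$. \qed

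\section{Proofs of Corollary \ref{cor} and Proposition \ref{fixed}}\label{B}
The variance bound in the next proof is known; see \cite{guo}. We include the short argument.

\begin{lemma}\label{var}
Let $V_i$ be finitely many nondegenerate, jointly Gaussian variables whose correlation matrix $C$ has largest eigenvalue $\kappa$. For Borel sets $K_i$, put $L=\sum_i\PP(V_i\in K_i)$. Then $\PP(V_i\in K_i\text{ for some }i)\ge L/(L+\kappa)$.
\end{lemma}
\begin{proof}
Standardize the $V_i$ and let $S=\sum_i1_{K_i}(V_i)$. Let $a_j$ be the vector of the $j$th coefficients of the functions $1_{K_i}$ in the orthonormal Hermite basis. Then $\operatorname{Var}S=\sum_{j\ge1}a_j'C^{\circ j}a_j$, where $\circ$ denotes the entrywise product. By Schur's product theorem,
\[
\kappa I-C^{\circ j}=(\kappa I-C)\circ C^{\circ(j-1)}
\]
is positive semi-definite. So $\operatorname{Var}S\le\kappa\sum_{j\ge1}\|a_j\|^2\le\kappa L$. Now apply $(\mathbb ES)^2\le\PP(S>0)\,\mathbb ES^2$.
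\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\omega=0$, then $\Gamma(u)=0$ and \eqref{gamma} holds. Otherwise put $\pi_i=\omega_i/\omega$, and let all sums run over $\omega_i>0$. For $u,\ell\ge0$ we have $\Phi(-u-\ell)\le e^{-\ell^2/2}\Phi(-u)$. Since $e^{-\ell_i^2/2}=\pi_i$, a union bound gives
\begin{equation}\label{union}
\PP\big(\zeta_i+\omega_i(\ell_i+u)\ge0\text{ for all }i\in B\big)\ge\Phi(u).
\end{equation}
This is the upper bound in \eqref{gamma}.

Conversely, let $\PP(\zeta+m\ge0)\ge\Phi(u)$. Each marginal forces $m_i\ge u\omega_i$, so $\one'm\ge u\omega$. Put $x_i=m_i/\omega_i\ge0$. Since $\Phi(u)\ge1/2$, Lemma \ref{var} gives $\sum\Phi(-x_i)\le\kappa$. From $\Phi(-x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$ we get $\sum e^{-(x_i+1)^2/2}\le3\kappa$.

Let $\rho_i=\max\{\ell_i-x_i-1,0\}$. When $\rho_i>0$ we have $\rho_i^2\le\ell_i^2-(x_i+1)^2$. Therefore
\[
\sum\pi_ie^{\rho_i^2/2}\le1+\sum e^{-(x_i+1)^2/2}\le4\kappa .
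\]
Jensen's inequality yields $\sum\pi_i\rho_i\le\sqrt{2\log(4\kappa)}$. As $x_i\ge\ell_i-1-\rho_i$, the lower bound in \eqref{gamma} follows.

Finally, $r(\beta^*)=0$, and $r(b)\ge0$ implies $\|Xb\|\le\|\mu\|$. Hence $R_0-u\sigma\|\mu\|\le R(u)\le R_0$. Combined with \eqref{gamma}, this shows that the SBC holds under the first hypothesis of the corollary and fails at $u=0$ under the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
By Lemma \ref{kkt}(c) and nondegeneracy, $\{Y\notin E(\tau)\}$ equals $\bigcup_i\{U_i(Y)\notin J_i\}$ up to a null set. Apply the union bound and Lemma \ref{var}.
\end{proof}

\section{Proof of Theorem \ref{data}}\label{C}
\paragraph{Part (i).} For the upper bound we may assume $\beta^*\ne0$ and $D=\emptyset$. Let $O$ be the open set of $y$ such that $\ip{Xb}{y-Xb}>0$ for some $b\in F$. If $y\in E(\tau)$ for some tuning, Lemma \ref{kkt}(d) shows that $\theta y\in O$ for every $\theta>1$. So every rule succeeds with probability at most $\PP(\theta Y\in O)$. This tends to $P^{**}$ as $\theta\downarrow1$, because the law of $\theta Y$ converges in total variation.

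For attainment, we check that Steps 3 and 4 succeed whenever $\tilde\beta\in F$ and, in the last case of Step 3, $Y\in O$. If $\tilde\beta=0$, the objective is strictly convex and $|X'Y|\le d$, so $0$ is the unique minimizer.

Otherwise the matrix of Step 4 satisfies $Qb=g$. It is positive definite: a null vector would be both parallel to $b$ and orthogonal to $g$, whereas $b'g>0$. The gradient of $f_Y$ at $b$ is $g-X'(Y-Xb)$. This is either $0$ or $Mb_je_j$ with $j$ inner, and in the latter case every feasible direction $x$ has $b_jx_j\ge0$. So $b\in F$ is the unique minimizer.

Running these two steps with $\tilde\beta=\beta^*$ attains $P^{**}$. The search can be made measurable by going through a countable dense subset of $F$.

\paragraph{Part (ii).} By the preceding argument, it suffices to show that Step 2 ends in $F$ with probability at least $1-\delta$. Conditions (C1) and (C2) give $\phi\le1$, and all eigenvalues of $X_A'X_A$ are at least $n\phi$. Let $\beta^\circ$ agree with $\beta^*$ off $A$, with
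\[
\beta_A^\circ=\beta_A^*+(X_A'X_A)^{-1}X_A'\epsilon .
\]
Then $Y-X\beta^\circ=(I_n-\Pi)\epsilon$. By the bound $2\Phi(-x)\le e^{-x^2/2}$, with probability at least $1-\delta$,
\[
\frac{|X_i'(I_n-\Pi)\epsilon|}{n}\le\frac\lambda2\quad(i\notin A),\qquad
|\beta_i^\circ-\beta_i^*|\le\frac{\lambda}{2\sqrt\phi}<\frac a4\quad(i\in A).
\]
We work on this event. By (C3), $\beta^\circ\in F$.

At the start of a round, call $i$ \emph{correct} if either $i\in A\setminus N$, or $i\in N\setminus A$ and $z_i=\beta_i^*$. Let $T$ be the set of other indices. Initially $T$ is contained in the support of $\beta^*$.

Suppose $\#T\le q$. Put $J=A\cup T$ and $x=\tilde\beta-\beta^\circ$. Comparing the objective of Step 2 at $\tilde\beta$ and at $\beta^\circ$ gives
\[
\frac{\|Xx\|^2}{2n}\le\frac\lambda2\|x_{A^c}\|_1-\lambda\|x_{J^c}\|_1+\lambda\|x_T\|_1,
\]
and hence
\[
\frac{\|Xx\|^2}{n}+\lambda\|x_{J^c}\|_1\le3\lambda\|x_T\|_1 .
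\]
Thus (C2) applies, and
\begin{equation}\label{err}
\|x_J\|\le3\lambda\sqrt{\#T}/\phi,\qquad\|x_{J^c}\|_1\le9\lambda\,\#T/\phi .
\end{equation}
If $|x_i|<a/4$, then $|\tilde\beta_i-\beta_i^*|<a/2$, and by (C3) the index $i$ is correct in the next round. The next set $T$ therefore has size at most
\[
\frac{16\|x_J\|^2}{a^2}+\frac{4\|x_{J^c}\|_1}{a}\le\Big(\frac{144}{80^2}+\frac{36}{80}\Big)\#T\le\frac{\#T}2 .
\]
After $\lfloor\log_2p\rfloor+1$ rounds $T$ is empty. By \eqref{err}, the last round returns $\tilde\beta=\beta^\circ\in F$.

\paragraph{Part (iii).} Run Steps 1 and 2 on the copy $\mu+\tilde\epsilon$. Compute $A$, $B$, $Z$, $\Pi$, $\omega_i$, $\ell_i$ and $\Lambda$ from the cell of the output $\tilde\beta$. If that cell is not as in Theorem \ref{main}(ii), use any tuning. Otherwise make the following choices:
\begin{itemize}
\item $b$ is a point of the cell at which $\ip{Xb}{X\tilde\beta-Xb}$ is within $\sigma^2$ of its supremum;
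\item $\alpha_i=(\omega_i/\omega+1/h)/2$, or $\alpha_i=1/h$ if $\omega=0$;
\item $m_i=\omega_i\ell_i-\alpha_i\Lambda$.
\end{itemize}
By the proof of (ii), with probability tending to one the cell is $F$ and $X\tilde\beta=\mu+e$, where $e=\Pi\tilde\epsilon$. We work on this event.

Let $v^*$ be the projection of $\mu/2$ onto $X\bar F$. Since $r(b)=\|\mu\|^2/4-\|Xb-\mu/2\|^2$, we have $\|Xb-v^*\|^2\le R_0-r(b)$. The choice of $b$ gives
\[
r(b)+\ip{Xb}e\ge R_0+\ip{v^*}e-\sigma^2 .
\]
Hence $R_0-r(b)\le\sigma^2+\|e\|\sqrt{R_0-r(b)}$, and so
\[
R_0-r(b)\le2\sigma^2+\|e\|^2=O_{\PP}\big(\sigma^2(k+1)\big).
\]
By \eqref{rep}, with probability tending to one $r(b)\ge0$, and then $\|Xb\|\le\|\mu\|$. Given the copy, $\xi=\ip{\Pi Xb}{Y-Xb}$ is then normal with mean $r(b)$ and standard deviation at most $\sigma\|\mu\|$. Using \eqref{rep} again, $\PP(\xi-\Lambda>2u\omega)\to1$ for each fixed $u\ge0$.

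We have $\alpha_i>0$ and $2\omega\alpha_i\ge\omega_i$. So when $\xi-\Lambda>2u\omega$ and the event in \eqref{union} occurs,
\[
\zeta_i+m_i+\alpha_i\xi=\zeta_i+\omega_i\ell_i+\alpha_i(\xi-\Lambda)>0\qquad\text{for all }i\in B .
\]
Since $u$ is arbitrary, these inequalities hold with probability tending to one. By the proof of the lower bound in \eqref{exact}, they imply that the tuning \eqref{tune} succeeds for all large $M$. Fatou's lemma completes the proof. \qed

\end{document}
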